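# A short convergence proof for online gradient learning in neuro-fuzzy systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Long, Ying and Qiao proved that their online gradient algorithm for Mamdani neuro-fuzzy systems has convergent error values and vanishing gradients and, under a condition on the stationary set, convergent parameters. This paper derives all three conclusions from one observation: a smooth function converges along the iterates whenever its gradient is dominated by the gradient of the error. We apply this to the error, to its squared gradient norm, and to an increasing reparametrization of each coordinate. The proof uses only elementary calculus and quotes no auxiliary convergence theorem. Two examples illustrate the assumptions and the construction.

*Keywords:* Neuro-fuzzy systems; Online gradient learning; Incremental gradient method; Test function; Convergence

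## 1. Introduction

A neuro-fuzzy system represents a collection of fuzzy rules as a network whose parameters can be fitted to data. Gradient training may change the parameters once per pass through the data (batch learning) or once per sample (online learning). An online step can increase the total error, so the usual monotonicity argument for batch learning does not apply directly.

Convergence was established for batch training of neuro-fuzzy systems in [14] and for online training of feedforward networks in [15]. Li, Long, Ying and Qiao [6] treated online training of the Mamdani model. Their proof combines two lemmas of explicit estimates with three quoted lemmas, one for each conclusion. The first concerns almost decreasing sequences and is of Robbins–Siegmund type [1,12]. The second passes from weighted summability to a zero limit [15]. The third concerns the limit set of a sequence with vanishing steps and is of Ostrowski type [11,13].

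The optimization literature divides the work in a similar way. Bertsekas and Tsitsiklis [1] view a cycle as a perturbed gradient step and study excursions of the gradient norm between two thresholds. Excursion arguments also appear in [7,8,10], and the recent paper [9] uses a lemma on subsequence extraction. These works cover more general settings than ours. For sufficiently smooth errors, Bottou [3] and Bottou, Curtis and Nocedal [4] avoid excursions by expanding the squared gradient norm. Combining their argument with the perturbed step of [1] and an Ostrowski-type lemma gives the shortest earlier route to the theorem of [6] that we know.

In this paper, one absolutely convergent series takes the place of all three quoted lemmas. The expansion over a cycle is standard [1], and the use of the squared gradient norm is taken from [3,4]. Bounding the variation of a quantity by the decrease of a Lyapunov function is also familiar, for example from [2]. What we have not found elsewhere is the reduction of the whole theorem to Lemma 2 below, and in particular the test function (7), which removes the limit-set argument. That function resembles Kurdyka's desingularizing functions [5], but it reparametrizes a coordinate instead of the error values and needs no Łojasiewicz inequality.

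Section 2 recalls the model. Section 3 contains the algorithm, the theorem and its proof. Section 4 gives two examples, and Section 5 concludes. One routine estimate is proved in the Appendix.

## 2. The neuro-fuzzy systems

Consider a Mamdani system with input $\mathbf x\in\mathbb R^p$ and $n$ rules. Rule $i$ has a singleton consequent $u_i$ and Gaussian membership functions with centers $c_{li}$ and reciprocal widths $b_{li}$, $1\le l\le p$, as in [6,14]. Collect these parameters in a vector $\mathbf w\in\mathbb R^d$, where $d=n(2p+1)$. The output is

$$
y(\mathbf x;\mathbf w)=\sum_{i=1}^n u_i\exp\Big(-\sum_{l=1}^p b_{li}^2(x_l-c_{li})^2\Big). \tag{1}
$$

For training samples $(\mathbf x^j,o^j)$, $0\le j<J$, the sample errors and the total error are

$$
f_j(\mathbf w)=\tfrac12\big(y(\mathbf x^j;\mathbf w)-o^j\big)^2,\qquad E=\sum_{j=0}^{J-1}f_j. \tag{2}
$$

Each $f_j$ is nonnegative and infinitely differentiable on $\mathbb R^d$. No other property of the model will be used.

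## 3. The algorithm and its convergence analysis

### 3.1. Online gradient learning algorithm

Given any $\mathbf w^0$ and learning rates $\eta_m>0$, the algorithm is

$$
\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla f_j(\mathbf w^{mJ+j}),\qquad m\ge0,\quad 0\le j<J. \tag{3}
$$

This is [6, (9)–(14)] in vector form. We write $\mathbf z^m=\mathbf w^{mJ}$ for the starting point of cycle $m$.

### 3.2. Convergence analysis

For a set $\Omega\subset\mathbb R^d$, put $\Omega_0=\{\mathbf w\in\Omega:\nabla E(\mathbf w)=0\}$ and $\Omega_{0,s}=\{w_s:\mathbf w\in\Omega_0\}$. The assumptions are as follows.

**(A1)** The set $\Omega$ is bounded and contains every iterate $\mathbf w^k$.

**(A2)** $\sum_m\eta_m=\infty$ and $\sum_m\eta_m^2<\infty$.

**(A3)** Each $\Omega_{0,s}$, $1\le s\le d$, has empty interior in $\mathbb R$.

Let $K$ be the closure of $\{\mathbf w^k:k\ge0\}$. Under (A1), it is compact.

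One point in the formulation of [6] needs care. There $\Omega$ is called open, but the lemma used to obtain a limit $\mathbf w^*\in\Omega_0$ requires a closed region. We allow any bounded $\Omega$ and, for that conclusion only, ask that $K\subset\Omega$. This holds whenever $\Omega$ is closed. It loses no valid case of the theorem, because the conclusion $\mathbf w^k\to\mathbf w^*\in\Omega_0$ itself implies $K\subset\Omega$. Example 1 shows that it cannot be omitted.

The first lemma describes one cycle and is proved in the Appendix. Constants in $O(\cdot)$ may depend on $\varphi$, but not on $m$ or $j$.

**Lemma 1.** *Assume (A1), and let $\varphi:\mathbb R^d\to\mathbb R$ have a locally Lipschitz gradient. Then*

$$
\mathbf w^{mJ+j}-\mathbf z^m=O(\eta_m),\qquad 0\le j\le J, \tag{4}
$$

$$
\varphi(\mathbf z^{m+1})-\varphi(\mathbf z^m)=-\eta_m\nabla\varphi(\mathbf z^m)\cdot\nabla E(\mathbf z^m)+O(\eta_m^2). \tag{5}
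$$

Call such a function $\varphi$ *dominated* if $\|\nabla\varphi\|\le L\|\nabla E\|$ on $K$ for some constant $L$.

**Lemma 2.** *Assume (A1) and (A2). Then*

$$
\sum_{m=0}^\infty\eta_m\|\nabla E(\mathbf z^m)\|^2<\infty, \tag{6}
$$

*and $\varphi(\mathbf w^k)$ has a finite limit for every dominated $\varphi$.*

**Proof.** Sum (5) with $\varphi=E$. The left side telescopes, $E\ge0$ and $\sum_m\eta_m^2<\infty$, so (6) follows.

For dominated $\varphi$, the right side of (5) is $O(\eta_m\|\nabla E(\mathbf z^m)\|^2+\eta_m^2)$, which is absolutely summable. Hence $\varphi(\mathbf z^m)$ converges. Since $\eta_m\to0$ and $\varphi$ is uniformly continuous on $K$, (4) gives the same limit for $\varphi(\mathbf w^k)$. $\square$

We can now prove [6, Theorem 1]. Limits are taken along the whole sequence, so they also hold along $k=mJ+j$ for each fixed $j$.

**Theorem 1.** *Let $\{\mathbf w^k\}$ be generated by (3) from any initial point. Under (A1) and (A2),*

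*(i) $E(\mathbf w^k)\to E^*$ for some $E^*\ge0$;*

*(ii) $\|\nabla E(\mathbf w^k)\|\to0$.*

*If, in addition, (A3) holds and $K\subset\Omega$, then*

*(iii) $\mathbf w^k$ converges to a single point $\mathbf w^*\in\Omega_0$.*

**Proof.** Each statement comes from one choice of $\varphi$ in Lemma 2.

*Proof of Statement (i).* The function $\varphi=E$ is nonnegative and dominated.

*Proof of Statement (ii).* The function $\varphi=\|\nabla E\|^2$ is dominated, because $\nabla\varphi=2(\nabla^2E)\nabla E$ and the Hessian is bounded on $K$. Thus $\|\nabla E(\mathbf w^k)\|^2$ converges. Its limit is zero by (6) and $\sum_m\eta_m=\infty$.

*Proof of Statement (iii).* Fix a coordinate $s$ and define

$$
\rho(t)=\min_{\mathbf v\in K}\big(\|\nabla E(\mathbf v)\|+|v_s-t|\big),\qquad
\psi(t)=\int_0^t\rho(r)\,dr,\qquad
\varphi(\mathbf w)=\psi(w_s). \tag{7}
$$

As a minimum of $1$-Lipschitz functions, $\rho$ is $1$-Lipschitz. For $\mathbf w\in K$, the choice $\mathbf v=\mathbf w$ gives

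$$
\|\nabla\varphi(\mathbf w)\|=\rho(w_s)\le\|\nabla E(\mathbf w)\|.
$$

Hence $\varphi$ is dominated, and $\psi(w_s^k)$ converges.

Since $K\subset\Omega$, the function $\rho\ge0$ can vanish only on $\Omega_{0,s}$, which contains no open interval by (A3). Therefore $\psi$ is strictly increasing. It has a continuous inverse when restricted to a compact interval containing all $w_s^k$, so $w_s^k$ converges. This holds for every $s$. The limit $\mathbf w^*$ lies in $K\subset\Omega$ and is stationary by (ii). $\square$

Statements (i) and (ii) are called weak convergence in [6], and (iii) is called strong convergence. The table compares the tools needed to obtain them.

| Step | Proof in [6] | Combination of [1,3,4,13] | This paper |
|---|---|---|---|
| Estimates | Separate bounds for each parameter block | Expansions of the error and its squared gradient norm | Lemma 1 |
| (i) | Lemma on almost decreasing sequences | Lemma on almost decreasing sequences | Lemma 2 |
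| (ii) | Lemma on weighted summability | Second summability argument | Lemma 2 |
| (iii) | Limit-set lemma | Limit-set lemma | Lemma 2 |

There are two reasons for the saving. First, (5) is kept as a two-sided estimate, so absolute convergence is enough. Second, (7) turns the topological assumption (A3) into strict monotonicity of a function of one variable. As a result, the proof needs no crossing times, no extraction of subsequences and no analysis of the limit set.

## 4. Examples

**Example 1** (The condition $K\subset\Omega$). Take $p=n=J=1$ and $x^0=o^0=0$, so that

$$
E(u,c,b)=\tfrac12u^2e^{-2b^2c^2}.
$$

With $\mathbf w^0=(1,0,1)$ and $\eta_m=1/(m+2)$, iteration (3) gives $\mathbf w^k=(1/(k+1),0,1)$. These points lie in the open box $\Omega=(0,2)\times(-1,1)\times(0,2)$, on which $\partial E/\partial u>0$. Thus $\Omega_0$ is empty and (A1)–(A3) hold, but the limit $(0,0,1)$ is not in $\Omega_0$. An open set that merely contains the iterates is therefore not enough for (iii).

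**Example 2** (The test function). For the same iterates, take the closed set $\Omega=[0,1]\times\{0\}\times\{1\}$. Now $\Omega_0=\{(0,0,1)\}$, and every hypothesis of Theorem 1 holds. On $K$ we have $\|\nabla E\|=u$, so the coordinate function $u$ is not dominated. For this coordinate, (7) gives $\rho(t)=|t|$ and $\psi(t)=t|t|/2$. The reparametrization is flat enough at the stationary point to be dominated, yet it remains injective.

## 5. Conclusion

The weak and strong convergence results of [6] follow from one statement about dominated functions. The proof does not use the Gaussian form of the membership functions, and it applies unchanged to any nonnegative sample errors of class $C^3$. It also allows a different order of the samples in each cycle, since the Appendix uses only that every sample occurs exactly once.

## Appendix

**Proof of Lemma 1.** On a closed ball containing $K$, the gradients $\nabla f_j$ and $\nabla\varphi$ are bounded and Lipschitz. Each step of cycle $m$ therefore has length $O(\eta_m)$, which proves (4). It follows that $\nabla f_j(\mathbf w^{mJ+j})=\nabla f_j(\mathbf z^m)+O(\eta_m)$. Summing (3) over the cycle gives

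$$
\mathbf z^{m+1}-\mathbf z^m=-\eta_m\nabla E(\mathbf z^m)+O(\eta_m^2).
$$

Insert this into Taylor's formula

$$
\varphi(\mathbf z^{m+1})-\varphi(\mathbf z^m)=\nabla\varphi(\mathbf z^m)\cdot(\mathbf z^{m+1}-\mathbf z^m)+O(\|\mathbf z^{m+1}-\mathbf z^m\|^2).
$$

The last term is $O(\eta_m^2)$ by (4) with $j=J$, and (5) follows. $\square$

## References

[1] D.P. Bertsekas, J.N. Tsitsiklis, Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (3) (2000) 627–642.

[2] S.P. Bhat, D.S. Bernstein, Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria, Math. Control Signals Syst. 22 (2010) 155–184.

[3] L. Bottou, Online algorithms and stochastic approximations, in: D. Saad (Ed.), Online Learning and Neural Networks, Cambridge University Press, Cambridge, 1998.

[4] L. Bottou, F.E. Curtis, J. Nocedal, Optimization methods for large-scale machine learning, SIAM Rev. 60 (2) (2018) 223–311.

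[5] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (3) (1998) 769–783.

[6] L. Li, Z. Long, H. Ying, Z. Qiao, An online gradient-based parameter identification algorithm for the neuro-fuzzy systems, Fuzzy Sets Syst., https://doi.org/10.1016/j.fss.2020.11.003.

[7] X. Li, A. Milzarek, A unified convergence theorem for stochastic optimization methods, arXiv:2206.03907, 2022.

[8] X. Li, A. Milzarek, J. Qiu, Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality, arXiv:2110.04926, 2021.

[9] B.S. Mordukhovich, P. Pérez-Aros, Inexact proximal random reshuffling in nonconvex optimization, arXiv:2611.15916, 2026.

[10] F. Orabona, Almost sure convergence of SGD on smooth non-convex functions, blog post, parameterfree.com, 2020.

[11] A.M. Ostrowski, Solution of Equations and Systems of Equations, 2nd ed., Academic Press, New York, 1966.

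[12] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: J.S. Rustagi (Ed.), Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

[13] J. Wang, W. Wu, J.M. Zurada, Deterministic convergence of conjugate gradient method for feedforward neural networks, Neurocomputing 74 (2011) 2368–2376.

[14] W. Wu, L. Li, J. Yang, Y. Liu, A modified gradient-based neuro-fuzzy learning algorithm and its convergence, Inf. Sci. 180 (2010) 1630–1642.

[15] W. Wu, J. Wang, M.S. Cheng, Z.X. Li, Convergence analysis of online gradient method for BP neural networks, Neural Netw. 24 (2011) 91–98.
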